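\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}

\title{\textbf{Monotonicity versus Universality of the Optimal Dividend Barrier under Omega-Type Regulatory Termination}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a higher intensity of regulatory termination makes a firm retain more capital when its shareholders may also liquidate voluntarily. Xu, Li, Xu and Palmowski (2026) observed this numerically for Brownian motion and for the Cram\'er--Lundberg process with exponential claims. We prove it for these two models whenever the optimal policy is regular, with one interior dividend barrier and at most one liquidation band. We then show that it extends to no other spectrally negative L\'evy process with positive mean and a completely monotone jump density of finite first moment. For every other such process and every sufficiently small discount rate, all functions in a $C^2$-neighborhood of a constant, on an explicit range of intensities, are optimal barrier curves for suitable concave liquidation payoffs. If the model parameters may also be chosen, every positive $C^2$ function on a compact interval of positive intensities is exactly the optimal capital buffer for a Brownian motion with exponential claims. An example with rare large claims and an affine payoff has a buffer that is asymptotically proportional to the inverse square of the intensity.
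\end{abstract}

\section{Introduction}\label{sec:intro}

A supervisor who wants an insurer to hold more capital can raise the solvency threshold, or can close undercapitalized firms more promptly. An Omega clock separates the two instruments: while the surplus is below a threshold $y$, the firm is terminated with intensity $q$. Shareholders respond by choosing the level $b^*$ above which they take dividends. It is natural to expect that the capital buffer $b^*-y$ grows with $q$.

This paper examines that expectation in the model of \citet{XLXP}, where shareholders may also liquidate the firm for a concave payoff $g$. Those authors give sufficient conditions for the optimality of a policy with one dividend barrier and one liquidation band $[s_1,s_2]$, or no liquidation. Their theory covers spectrally negative L\'evy processes whose jump density is completely monotone with finite first moment. Their comparative statics are numerical and concern two benchmark models, Brownian motion with drift and the Cram\'er--Lundberg process with exponential claims. In both, the computed barrier rises with $y$ and with $q$ (Tables~1 and~2 there). We determine exactly for which processes with positive mean the observation about $q$ can be made into a theorem.

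The dividend problem goes back to \citet{dF57}. For spectrally negative L\'evy processes, \citet{APP07} expressed barrier values through scale functions. \citet{Loeffen08} proved barrier optimality for completely monotone jump densities, and \citet{LR10} for log-convex tails. The Omega model is due to \citet{AGS11}, and its fluctuation theory to \citet{LP18}. In an optimal stopping problem with an Omega clock, \citet{RZ18} found a continuation region below the stopping band, which can be reached by an overshoot. The corresponding recovery region $(-\infty,s_1)$ drives our examples.

Less is known about how the barrier depends on the clock. Without voluntary liquidation, \citet{Renaud19} proved for log-convex tails that the optimal barrier never exceeds the classical one, which corresponds to $q=\infty$. \citet{MR24} extended barrier optimality to level-dependent intensities, and \citet{AWZ26} treat a diffusion with a liquidation intensity and a solvency constraint. In a Brownian model with classical ruin, \citet{BER26} show that their single-barrier candidate increases with $y$. For large $y$ their optimal barrier decreases in $q$. That barrier lies inside the distress region, where $q$ simply adds to the discount rate, and the solvency floor of \citet{XLXP} excludes this situation.

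Our method is to solve an inverse problem. Inverse optimal stopping problems for diffusions were studied by \citet{HK11}, \citet{Klimmek14} and \citet{KS19}. The form of our conclusion recalls \citet{BM86}, who showed that any $C^2$ map is the optimal policy of some concave growth model. Here one payoff function, independent of $q$, has to produce a prescribed free boundary for a continuum of values of $q$ at once.

We obtain three groups of results, all for processes with positive mean.

First, we identify cases in which the barrier is monotone (Theorem~\ref{thm:monotone}). The comparison is between \emph{regular} parameter values, at which a policy of the above form is optimal with $b^*>y$ (Definition~\ref{def:regular}). In the two benchmark models, $b^*$ is non-decreasing in $q$ and in $y$ for every payoff. For a general process, it is non-decreasing in $q$ when there is no liquidation, and in $y$ when liquidation takes place below both thresholds.

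Second, and mainly, we prove that every other process is universal in a local sense (Theorem~\ref{thm:universal}). Fix such a process and a compact interval of positive intensities, which for light-tailed claims must lie below an explicit bound. For each sufficiently small discount rate, every function close enough in $C^2$ to a suitable constant equals $q\mapsto b^*-y$ for some concave payoff. A single-band policy is globally optimal throughout. Monotonicity in $q$ therefore characterizes the two benchmark models (Corollary~\ref{cor:dichotomy}). For the sum of the two benchmarks, with suitably chosen parameters, \emph{every} positive $C^2$ function occurs as the buffer (Corollary~\ref{cor:any}).

Third, we show that a large reversal needs no specially designed payoff (Theorem~\ref{thm:affine}). We add rare large claims of arbitrarily small expected cost to a given Brownian model and take $g$ affine. In an explicit scaling limit, doubling the intensity divides the buffer by four.

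Section~\ref{sec:model} states the control problem, and Section~\ref{sec:prelim} collects facts on scale functions. Section~\ref{sec:monotone} contains the monotonicity results. Section~\ref{sec:verification} constructs and verifies single-band candidates. Section~\ref{sec:universal} solves the inverse problem, Section~\ref{sec:affine} treats the affine example, and Section~\ref{sec:conclusion} concludes. The longer technical proofs are in the appendices.

\section{The Model and Regular Solutions}\label{sec:model}

The surplus $X$ is a spectrally negative L\'evy process with Laplace exponent and generator
\begin{align*}
\psi(\theta)&=\delta\theta+\frac{\sigma^2}{2}\theta^2-\int_0^\infty(1-e^{-\theta z})\pi(z)\,\dif z,\\
\cL v(x)&=\delta v'(x)+\frac{\sigma^2}{2}v''(x)+\int_0^\infty[v(x-z)-v(x)]\pi(z)\,\dif z.
\end{align*}
The following conditions are in force throughout. The first two are those of \citet{XLXP}, and the third adds the net profit condition.

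\begin{quote}
\textbf{(A.1)} The payoff $g\in C^1(\R)$ is increasing, concave and of at most affine growth, with $g'(x)<1$ for large $x$. If $\sigma>0$, it is $C^2$ off a finite set.

\textbf{(A.2)} The density $\pi$ is completely monotone, possibly zero, and $\int_0^\infty z\pi(z)\,\dif z<\infty$.

\textbf{(A.3)} $X$ is not deterministic, and $\mu:=\psi'(0+)>0$.
\end{quote}
We call $X$ a \emph{benchmark model} if $\pi\equiv0$, or if $\sigma=0$ and $\pi(z)=\lambda\alpha e^{-\alpha z}$ for some $\lambda,\alpha>0$.

Fix a discount rate $r>0$, an intensity $q>0$ and a threshold $y$, and put $\omega(x):=r+q\one_{\{x<y\}}$. A dividend strategy is a non-decreasing, c\`adl\`ag, predictable process $D$ with $D_{0-}=0$ such that $U=X-D$ satisfies $\int\one_{\{U_s<y\}}\,\dif D_s=0$. The value function is
\[
V(x;q,y):=\sup_{D,\tau}\mathbb E_x\left[\int_{[0,\tau)}e^{-\int_0^s\omega(U_u)\dif u}\,\dif D_s+e^{-\int_0^\tau\omega(U_u)\dif u}g(U_\tau)\one_{\{\tau<\infty\}}\right],
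\]
where $\tau$ ranges over stopping times. Translating $x$ and $g$ moves $y$ to any desired level, so we allow $y\in\R$. Liquidation at a negative payoff is never useful. Hence $V$ is non-increasing in $q$ and in $y$, and the contact set $\{V=g\}$ grows with both.

\begin{definition}\label{def:regular}
Let $b>y$, and let $S\subset(-\infty,b)$ be empty, a point or a compact interval. The pair $(q,y)$ is \emph{regular}, with barrier $b$ and liquidation set $S$, if there are a Lipschitz function $v$ and a finite set $\mathcal B\ni y$ such that:
\begin{enumerate}
\item[(i)] $v\in C^1(\R\setminus\mathcal B)$, with finite one-sided derivatives on $\mathcal B$; if $\sigma>0$, then $v\in C^1(\R)\cap C^2(\R\setminus\mathcal B)$ and $v'$ is locally absolutely continuous;
\item[(ii)] $v\ge g$, with equality on $S$;
\item[(iii)] off $\mathcal B$, $(\cL-\omega)v\le0$, with equality on $(-\infty,b)\setminus S$;
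\item[(iv)] $v'\ge1$ on $(y,\infty)\setminus\mathcal B$, $v'(b-)=1$, and $v'=1$ on $(b,\infty)$.
\end{enumerate}
\end{definition}

These are the properties established for the single-band, singleton and no-liquidation candidates in the proofs of Theorems~7.13, 7.16 and~7.19 of \citet{XLXP}. We use their verification result in the following form.

\begin{proposition}[\citealp{XLXP}]\label{prop:XLXP}
If $(q,y)$ is regular, then $v=V(\cdot;q,y)$. It is optimal to reflect the surplus at $b$ and to liquidate on its first entry into $S$.
\end{proposition}

The inequality $v\ge V$ is their Theorem~5.7. Attainment is the martingale argument for their Proposition~6.3, which needs only (i), (ii) and the equalities in (iii)--(iv). Lemma~\ref{lem:representation} below shows that $V$ determines $b$, and we write $b=b^*(q,y)$.

\section{Preliminaries on Scale Functions and the L\'evy Density}\label{sec:prelim}

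Let $\Phi$ be the inverse of $\psi$ on $[0,\infty)$. For $a\ge0$, the scale function $W^{(a)}$ vanishes on $(-\infty,0)$, is continuous on $[0,\infty)$, and has Laplace transform $1/(\psi(\theta)-a)$ for $\theta>\Phi(a)$. We abbreviate
\[
W:=W^{(r)},\qquad W_0:=W^{(0)}.
\]
Standard properties are taken from \citet{KKR12}. By \citet[Lemma~3 of the arXiv version]{KLP12}, for $r>0$,
\begin{equation}\label{eq:KLP}
\Phi'(r)e^{\Phi(r)x}-W(x)\ \text{is completely monotone, and $W'$ is strictly log-convex on $(0,\infty)$.}
\end{equation}
We call $\pi$ \emph{hyperexponential} if it is a finite sum of exponentials.

\begin{lemma}\label{lem:scale}
The function $1/\mu-W_0$ is completely monotone, and the following hold.
\begin{enumerate}
\item[(i)] As $r\downarrow0$, $W\to W_0$ locally uniformly on $[0,\infty)$. All derivatives converge locally uniformly on $(0,\infty)$, and on $[0,\infty)$ if $\pi$ is hyperexponential.
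\item[(ii)] For $i,j\ge0$, $(u\partial_u)^i\partial_a^j\bigl(W^{(a)}(u)-W_0(0)\bigr)\to0$ as $u\downarrow0$, uniformly for bounded $a$.
\item[(iii)] For $k>0$,
\[
\frac2k<\Theta(k):=\frac{2\psi'(k)}{\psi(k)}-\frac{\psi''(k)}{\psi'(k)}<\frac3k.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:scale}.
\end{proof}

If $\pi\not\equiv0$, Bernstein's theorem gives $\pi(z)=\int_{(0,\infty)}e^{-\theta z}\Lambda(\dif\theta)$. The exponential decay rate of the claims is
\[
\theta_0:=\inf\operatorname{supp}\Lambda\ge0,
\]
and $\theta_0=0$ means that they are heavy-tailed.

\begin{lemma}\label{lem:tail}
Let $\pi\not\equiv0$ and $j\ge0$. As $L\to\infty$, the ratio $\pi^{(j)}(L+u)/\pi(L)$ converges to $(-\theta_0)^je^{-\theta_0u}$ locally uniformly in $u\in\R$, and it stays bounded on each half-line $u\ge-C$. Moreover, $L\int_L^\infty\pi\to0$ and $L^2\pi(L)\to0$.
\end{lemma}
\begin{proof}
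See Appendix~\ref{app:scale}.
\end{proof}

The next lemma is where the benchmark models part company with all others. Define
\[
Y(x):=\int_0^xW_0(x-z)e^{-\theta_0z}\,\dif z,\qquad
\Sigma:=W_0'W_0'''-(W_0'')^2,\qquad
\Xi:=W_0'Y''-W_0''Y'.
\]

\begin{lemma}\label{lem:wronskian}
Suppose that $X$ is not a benchmark model. There is $\ell_*\in(0,\infty]$, with $\ell_*=\infty$ if $\theta_0=0$, such that $\Sigma>0$ and $\Xi>0$ on $(0,\ell_*)$. If $\pi$ is hyperexponential, both inequalities also hold at $0$, with right derivatives.
\end{lemma}
\begin{proof}
The function $W_0'$ is a nonzero mixture of decreasing exponentials. By the Cauchy--Schwarz inequality, $\Sigma>0$ unless $W_0'(x)=ae^{-\rho x}$. In that case
\[
\frac{\theta}{\psi(\theta)}=W_0(0)+\frac{a}{\theta+\rho}.
\]
This describes a Brownian motion with drift if $W_0(0)=0$, and a Cram\'er--Lundberg process with exponential claims otherwise. Both are excluded.

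Next, $Y'=W_0-\theta_0Y=\int_{[0,x]}e^{-\theta_0(x-u)}W_0(\dif u)$ lies in $[0,W_0]$. Since $W_0''\le0$,
\[
\Xi=W_0'(W_0'-\theta_0Y')-W_0''Y'\ge W_0'(W_0'-\theta_0W_0).
\]
The right side is positive everywhere if $\theta_0=0$. It is positive near $0$ if $\sigma>0$, since then $W_0(0)=0$ and $W_0'(0+)=2/\sigma^2$. The same holds if $\sigma=0$ and $\int\pi=\infty$, since then $W_0'(0+)=\infty$.

In the remaining case, $\sigma=0$ and $\lambda:=\int\pi<\infty$. The equation $\delta W_0'=\lambda W_0-W_0*\pi$, with $W_0(0)=1/\delta$, gives $W_0'(0+)=\lambda/\delta^2$ and $W_0''(0+)=\lambda^2/\delta^3-\pi(0+)/\delta^2$. Hence
\[
\Xi(0+)=\frac{\pi(0+)-\theta_0\lambda}{\delta^3}=\frac1{\delta^3}\int\Bigl(1-\frac{\theta_0}{\theta}\Bigr)\Lambda(\dif\theta)\in(0,\infty],
\]
because $\Lambda$ is not a point mass.
\end{proof}

\section{Monotonicity of the Dividend Barrier}\label{sec:monotone}

We begin by continuing the value function harmonically past its barrier.

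\begin{lemma}\label{lem:representation}
Let $(q,y)$ be regular with barrier $b$ and liquidation set $S$. Put $\bar s:=\max(S\cup\{y\})$, $\kappa:=(\cL-r)V$, and
\[
\widetilde V(x):=\int_{-\infty}^{\bar s}W(x-z)\kappa(z)\,\dif z,\qquad x>\bar s.
\]
Then $\widetilde V=V$ on $(\bar s,b]$ and $\widetilde V'\ge1=\widetilde V'(b)$ on $(\bar s,\infty)$. In particular, $V''(b-)=0$. Moreover, $b$ is the smallest level above which $V'=1$.
\end{lemma}
\begin{proof}
The optimal policy takes no action below $\min(S\cup\{y\})$. There $V$ is therefore a multiple of $e^{\Phi(r+q)x}$, and $\kappa=qV$. For $\Phi(r)<\theta<\Phi(r+q)$, integration by parts gives
\[
\int_\R e^{-\theta x}\kappa(x)\,\dif x=(\psi(\theta)-r)\int_\R e^{-\theta x}V(x)\,\dif x,
\]
so $V=W*\kappa$. Now $\kappa=0$ on $(\bar s,b)$ and $\kappa\le0$ on $(b,\infty)$. Thus $\widetilde V-V$ vanishes on $(\bar s,b]$ and is non-decreasing afterwards, which proves the first assertions.

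By \eqref{eq:KLP}, $\widetilde V'$ is real-analytic on $(\bar s,\infty)$ and equals $Ce^{\Phi(r)x}+o(1)$ as $x\to\infty$. It therefore cannot equal one on an interval.
\end{proof}

\begin{theorem}[Monotone cases]\label{thm:monotone}
Fix $X$, $r$ and $g$. Let $(q_1,y_1)$ and $(q_2,y_2)$ be regular with liquidation sets $S_1$ and $S_2$, where $q_1\le q_2$ and $y_1\le y_2$. Then $b^*(q_1,y_1)\le b^*(q_2,y_2)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $X$ is a benchmark model;
\item[(ii)] $y_1=y_2$ and $S_1=S_2=\varnothing$;
\item[(iii)] $q_1=q_2$ and $S_1\cup S_2\subset(-\infty,y_1]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Index all objects by $i=1,2$, and assume that the two pairs differ. Recall that $V_1\ge V_2$.

(i) We use the classical fact that the value at an optimal barrier is a constant of the model; see \citet{GS04} for the Brownian case. On $(\bar s_i,b_i)$, the function $V_i$ solves
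\[
\tfrac{\sigma^2}{2}V''+\delta V'-rV=0\qquad\text{or}\qquad\delta V''+(\delta\alpha-\lambda-r)V'-\alpha rV=0.
\]
The second equation results from applying $\partial_x+\alpha$ to $(\cL-r)V=0$. Since $V_i'(b_i-)=1$ and $V_i''(b_i-)=0$, we obtain $V_1(b_1)=V_2(b_2)\le V_1(b_2)$. As $V_1$ is strictly increasing on $[y_1,\infty)$, it follows that $b_1\le b_2$.

(ii)--(iii) Here $\bar s_i=y_i$. Put $\eta:=\kappa_1\one_{(-\infty,y_1)}-\kappa_2\one_{(-\infty,y_2)}$. We claim that $\eta$ is not a.e.\ zero and that, for some $z_0\le y_2$,
\begin{equation}\label{eq:crossing}
\eta\ge0\ \text{a.e.\ on }(-\infty,z_0),\qquad\eta\le0\ \text{a.e.\ on }(z_0,y_2).
\end{equation}
In case (ii), $\kappa_i$ is a positive multiple of $e^{\Phi(r+q_i)z}$ below the threshold, and the claim follows. In case (iii), take $z_0=y_1$. On $(y_1,y_2)$ we have $\eta=-qV_2<0$. On $(-\infty,y_1)\setminus S_1$ we have $\kappa_1=qV_1\ge qV_2\ge\kappa_2$. On the interior of $S_1$ the nonnegative function $V_1-V_2$ vanishes, so $\eta=\cL(V_1-V_2)\ge0$.

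By strict log-convexity, $W'(x-z)/W'(x-z_0)$ is strictly increasing in $x$ when $z<z_0$, and strictly decreasing when $z>z_0$. Hence \eqref{eq:crossing} makes
\[
\frac{\widetilde V_1'(x)-\widetilde V_2'(x)}{W'(x-z_0)}=\int_{-\infty}^{y_2}\frac{W'(x-z)}{W'(x-z_0)}\,\eta(z)\,\dif z
\]
strictly increasing on $(y_2,\infty)$. If $b_2<b_1$, Lemma~\ref{lem:representation} would make it nonnegative at $b_2$ and nonpositive at $b_1$, which is impossible.
\end{proof}

\section{Single-Band Construction and Global Verification}\label{sec:verification}

From now on $\pi\not\equiv0$, and in all proofs we translate so that $y=0$. We build candidates whose liquidation band $[s_1,-t]$ ends just below the threshold. They are normalized only at the end.

Fix $q>0$ and put $k:=\Phi(r+q)$. Let $f\in C^1(\R)$ be increasing, concave, Lipschitz and $C^2$ off a finite set. Suppose that, for some $L$ and some $s_1\le x_0<-1$,
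\begin{equation}\label{eq:profile}
f(x)=L+x\quad(x\ge x_0),\qquad f'(s_1)=kf(s_1).
\end{equation}
The second condition is the equation for the lower boundary in \citet[Proposition~7.4]{XLXP}. Define $\widehat f(x):=f(s_1)e^{k(x-s_1)}$ for $x<s_1$, and $\widehat f:=f$ on $[s_1,\infty)$. For $z>x_0$, the residual $A:=(\cL-r)\widehat f$ is smooth, with
\begin{equation}\label{eq:A}
\begin{aligned}
A(z)&=\mu-r(L+z)+\int_{-\infty}^{x_0}[\widehat f(u)-L-u]\pi(z-u)\,\dif u,\\
A'(z)&=-r+\int_{-\infty}^{x_0}[\widehat f'(u)-1]\pi(z-u)\,\dif u.
\end{aligned}
\end{equation}
Put $\chi(z):=q(L+z)-A(z)$. For $t\in(0,1)$, let $v:=\widehat f$ on $(-\infty,-t]$, and let $v$ solve the Volterra equation
\begin{equation}\label{eq:volterra}
v(x)=L+x+\int_{-t}^xW(x-z)\xi(z)\,\dif z\quad(x\ge-t),\qquad\xi:=qv\one_{(-\infty,0)}-A.
\end{equation}
The identity $W^{(r+q)}=W+qW*W^{(r+q)}$ gives its solution:
\begin{align}
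v(x)&=L+x+\int_{-t}^xW^{(r+q)}(x-z)\chi(z)\,\dif z,&&-t\le x\le0,\label{eq:v-below}\\
v(x)&=L+x-\int_0^xW(x-z)A(z)\,\dif z+\int_0^tK(x,q,u)\chi(-u)\,\dif u,&&x>0.\label{eq:v-above}
\end{align}
Here
\[
K(x,q,u):=W(x+u)+q\int_0^uW(x+u-a)W^{(r+q)}(a)\,\dif a
\]
is the $\omega$-scale function of \citet{LP18} evaluated at $(x,-u)$.

\begin{proposition}\label{prop:verify}
Let $b>0$ and $p:=v'(b)$. Assume that:
\begin{enumerate}
\item[(a)] $v''(b)=0$ and $p>0$;
\item[(b)] $\chi(-1)>0$, and $A'<0$ on $[-1,b]$;
\item[(c)] $W''(b)\le0$ and $W(b)\max_{[0,b]}|A''|<|A'(0)|W'(b)$;
\item[(d)] $\int_{-\infty}^{x_0}(\widehat f'(u)-p)^+\pi(b-u)\,\dif u\le rp$.
\end{enumerate}
Let $g$ satisfy \textbf{(A.1)}, with $g=f/p$ on $(-\infty,-t]$ and $g'(0)\le1$. Then $(q,0)$ is regular with barrier $b$ and liquidation set $[s_1,-t]=\{V=g\}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:verify}.
\end{proof}

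In both applications, (b)--(d) hold automatically for large $L$. The work lies in (a), and in making $p$ independent of $q$.

\section{Universality of the Dividend Barrier}\label{sec:universal}

Set $q_*:=\psi(\theta_0)$ if $\theta_0>0$, and $q_*:=\infty$ if $\theta_0=0$. Let $\ell_*$ be as in Lemma~\ref{lem:wronskian}.

\begin{theorem}[Universality outside the benchmark models]\label{thm:universal}
Let $X$ satisfy \textbf{(A.2)}--\textbf{(A.3)} and not be a benchmark model. Fix $y$, a level $\ell\in(0,\ell_*)$, and a compact interval $Q=[q_0,q_1]$ with $0<q_0<q_1\le q_*$. If $\pi$ is hyperexponential, $\ell=0$ is also allowed. Then there is $r_0>0$ with the following property. For every $r\in(0,r_0)$ and every positive $\beta\in C^2(Q)$ with
\begin{equation}\label{eq:ball}
\|\beta-\ell\|_{C^2(Q)}\le r\,\pi(2\mu/r),
\end{equation}
there is one payoff $g$ satisfying \textbf{(A.1)} such that, for all $q\in Q$, the pair $(q,y)$ is regular, its liquidation set is a nondegenerate interval below $y$, and
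\[
b^*(q,y)=y+\beta(q).
\]
\end{theorem}

The idea is to balance two effects of a rise in $q$. Time spent between the band and the threshold becomes more costly, and extra capital protects well against this loss. The recovery value after a jump over the band also falls, and extra capital protects less well against that. The curvature of $g$ near $s_1$ controls the size of the second effect separately for each $q$.

Throughout the proof, $L\in[\mu/(2r),2\mu/r]$. All limits as $r\downarrow0$ are uniform in $L$ and in $\beta$ satisfying \eqref{eq:ball}.

\subsection{A family of liquidation payoffs}

Write $k=k(q)=\Phi(r+q)$. For $\phi\in C(Q)$, define
\[
s(q):=\frac1{k(q_0)}+\int_{q_0}^q\phi(a)\,\dif a,\qquad
H(q):=\frac1{k(q_0)}\exp\int_{q_0}^qk(a)\phi(a)\,\dif a,\qquad s_1(q):=s(q)-L.
\]
Suppose that
\begin{equation}\label{eq:concavity}
-\frac{k'}{k^2}<\phi<0\qquad\text{on }Q.
\end{equation}
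Then $s_1$ is strictly decreasing, and we define $f$ on $[s_1(q_1),s_1(q_0)]$ by $f(s_1(q)):=H(q)$. Differentiation gives
\[
f'(s_1(q))=kH>0,\qquad f''(s_1(q))=\frac{H(k'+k^2\phi)}{\phi}<0.
\]
Extend $f$ to $\R$ by its tangents at the two endpoints. At $x_0:=s_1(q_0)$ we have $f=L+x_0$ and $f'=1$. Thus \eqref{eq:profile} holds for every $q\in Q$, with the same $f$.

Let $\widehat f_q$ and $A_q$ be the corresponding objects of Section~\ref{sec:verification}. The functions $\widehat f_{q_0}$ and $A_*:=A_{q_0}$ do not depend on $\phi$. Since
\[
\partial_q\widehat f_q(x)=-k'(q)(s_1(q)-x)^+\widehat f_q(x),
\]
we have $A_q=A_*-T_q$, where
\begin{equation}\label{eq:T}
T_q(z):=\int_{q_0}^qk'(a)H(a)\int_0^\infty ue^{-k(a)u}\pi\bigl(L+z-s(a)+u\bigr)\,\dif u\,\dif a.
\end{equation}
Moreover, $0\le\widehat f_q'\le k(q_1)/k(q_0)$ and $x_0=-L+O(1)$. As $r$ is of order $1/L$, \eqref{eq:A} and Lemma~\ref{lem:tail} give, uniformly in $q$, in $\phi$ and on $[-1,\ell+1]$,
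\begin{equation}\label{eq:A-estimates}
A_q=\mu-rL+o(1),\qquad A_q'=-r+o(r),\qquad A_q^{(j)}=o(r)\quad(j\ge2).
\end{equation}

\subsection{The boundary equations and their limit}

Our unknown is
\[
Z=(\phi,m,\zeta)\in E:=C(Q)\times C^1(Q)\times\R,\qquad\zeta>0.
\]
With $M(q):=\int_{q_0}^qm$, place the upper liquidation boundary at $-t(q)$, where
\begin{equation}\label{eq:t}
t(q):=\frac{\sqrt{2\zeta L\pi(L)}+\pi(L)M(q)}{qL-A_*(0)}.
\end{equation}
For $x>0$, let $v_q(x)$ be given by \eqref{eq:v-above} with $A=A_*-T_q$ and $t=t(q)$. Let $Z$ range over a bounded set on which $\zeta$ is bounded away from zero. For small $r$, these formulas then make sense whether or not \eqref{eq:concavity} holds, and $t(q)\in(0,1)$. Define $F_r=(F_{r,1},F_{r,2})$ by
\[
F_{r,j}(Z)(q):=\frac1{\pi(L)}\,\frac{\dif}{\dif q}\Bigl[v_q^{(j)}(\beta(q))\Bigr],\qquad j=1,2.
\]
Thus $F_r(Z)=0$ says that $v_q'(\beta(q))$ and $v_q''(\beta(q))$ do not depend on $q$.

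\begin{lemma}\label{lem:limit}
On each bounded subset of $E$ where $\zeta$ is bounded away from zero, $F_r$ is, for small $r$, a $C^1$ map into $C^1(Q)^2$ that depends continuously on $L$. As $r\downarrow0$, $F_r$ and its Fr\'echet derivative converge uniformly there to those of
\begin{equation}\label{eq:F0}
F_{0,j}(Z)(q):=\gamma_\phi(q)Y^{(j)}(\ell)+m(q)W_0^{(j)}(\ell)-\frac{\zeta}{q^2}W_0^{(j+1)}(\ell),
\qquad\gamma_\phi:=\frac{k'He^{\theta_0s}}{(k+\theta_0)^2},
\end{equation}
where $k$, $s$ and $H$ are taken at $r=0$. In addition, uniformly on the same set and in $q$,
\begin{equation}\label{eq:leading}
v_q'(\beta(q))=1-(\mu-rL)W_0(\ell)+o(1),\qquad v_q''(\beta(q))=-(\mu-rL)W_0'(\ell)+o(1).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

The limiting equation can be solved explicitly, and its solution corresponds to a concave payoff.

\begin{lemma}\label{lem:zero}
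The map $F_0$ has a zero $Z^0=(\phi^0,m^0,\zeta^0)$ such that $\zeta^0>0$, the function $\phi^0$ satisfies \eqref{eq:concavity} at $r=0$, and $DF_0(Z^0):E\to C^1(Q)^2$ is an isomorphism.
\end{lemma}
\begin{proof}
Consider the equation $F_0(Z)=(h_1,h_2)$ for small $h_1,h_2\in C^1(Q)$. Eliminating $m$ gives
\begin{equation}\label{eq:eliminate}
\Xi(\ell)\gamma_\phi(q)=\frac{\Sigma(\ell)\zeta}{q^2}+W_0'(\ell)h_2(q)-W_0''(\ell)h_1(q).
\end{equation}
The number $\gamma_\phi(q_0)$ is positive and independent of $\phi$, and $\Sigma(\ell),\Xi(\ell)>0$ by Lemma~\ref{lem:wronskian}. Evaluating \eqref{eq:eliminate} at $q_0$ therefore determines $\zeta>0$, and the right side of \eqref{eq:eliminate} is then positive on $Q$. Its logarithmic derivative determines $\phi\in C(Q)$ through
\[
\frac{\gamma_\phi'}{\gamma_\phi}=(k+\theta_0)\phi+\frac{k''}{k'}-\frac{2k'}{k+\theta_0}.
\]
Finally, the equation for $j=1$ determines $m\in C^1(Q)$. The solution is unique and depends smoothly on $(h_1,h_2)$. Hence $F_0$ is a local diffeomorphism at its zero $Z^0$.

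At this zero, $\gamma_\phi'/\gamma_\phi=-2/q$. From $\psi(k)=q$ we get $2/q+k''/k'=k'\Theta(k)$, so
\[
\phi^0=-\frac{k'}{k+\theta_0}\Bigl(\Theta(k)-\frac2{k+\theta_0}\Bigr).
\]
Thus \eqref{eq:concavity} is equivalent to
\[
\frac2{k+\theta_0}<\Theta(k)<\frac2{k+\theta_0}+\frac{k+\theta_0}{k^2}=\frac3k+\frac{\theta_0(\theta_0-k)}{k^2(k+\theta_0)}.
\]
The last term is nonnegative because $q\le q_*$. Both inequalities now follow from Lemma~\ref{lem:scale}(iii).
\end{proof}

\subsection{Solution of the inverse problem}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
We proceed in three steps.

\emph{Step 1: the equation $F_r=0$.}
Put $N:=DF_0(Z^0)^{-1}$. Choose a closed ball around $Z^0$, of radius $\varrho$, on which $\zeta\ge\zeta^0/2$, $\|I-N\,DF_0\|\le1/4$, and \eqref{eq:concavity} holds for all small $r$. By Lemma~\ref{lem:limit}, for small $r$ we have $\|I-N\,DF_r\|\le1/2$ on this ball and $\|NF_r(Z^0)\|\le\varrho/2$. So $Z\mapsto Z-NF_r(Z)$ is a contraction of the ball. Its fixed point $Z(L)$ is a zero of $F_r$ and is continuous in $L$.

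\emph{Step 2: the choice of $L$.}
With $Z=Z(L)$, the number $v_q''(\beta(q))$ is independent of $q$ and continuous in $L$. By \eqref{eq:leading}, for small $r$ it is negative at $L=\mu/(2r)$ and positive at $L=2\mu/r$. Fix $L$ at which it vanishes. Then \eqref{eq:leading} gives $\mu-rL=o(1)$, and
\[
v_q''(\beta(q))=0,\qquad v_q'(\beta(q))=p=1+o(1),\qquad q\in Q,
\]
with $p$ independent of $q$.

\emph{Step 3: verification.}
Let $t_*:=\min_Qt>0$ and put $g:=f/p$ on $(-\infty,-t_*]$. Continue $g$ to the right as an increasing concave $C^2$ function with $g'(0)<1$. Then $g$ satisfies \textbf{(A.1)}. We apply Proposition~\ref{prop:verify} to each $q\in Q$ with $b=\beta(q)$.

Condition (a) is Step~2. Conditions (b) and (c) hold for small $r$ by \eqref{eq:A-estimates} and Lemma~\ref{lem:scale}(i), because $qL\to\infty$, $W_0'(\ell)>0$ and $W_0''(\ell)<0$. The integral in (d) is at most $C\int_{|x_0|}^\infty\pi$, which is $o(r)$ by Lemma~\ref{lem:tail}. Hence $(q,0)$ is regular with barrier $\beta(q)$ and liquidation set $[s_1(q),-t(q)]$.
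\end{proof}

\begin{corollary}[Characterization of the benchmark models]\label{cor:dichotomy}
Let $X$ satisfy \textbf{(A.2)}--\textbf{(A.3)}. The barrier $b^*(\cdot,y)$ is non-decreasing on the set of regular intensities, for all $r$, $y$ and $g$ satisfying \textbf{(A.1)}, if and only if $X$ is a benchmark model.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:monotone}(i) with Theorem~\ref{thm:universal} for a strictly decreasing $\beta$.
\end{proof}

\begin{corollary}[Every positive $C^2$ buffer occurs]\label{cor:any}
Fix $y$, a compact interval $Q=[q_0,q_1]\subset(0,\infty)$ and a positive function $\beta\in C^2(Q)$. There are a rate $r>0$, a payoff $g$ satisfying \textbf{(A.1)}, and a Brownian motion with drift and exponential claims satisfying \textbf{(A.3)}, for which $(q,y)$ is regular and $b^*(q,y)=y+\beta(q)$ for every $q\in Q$.
\end{corollary}
\begin{proof}
Take $\psi(\theta)=(1+q_1)\theta+\theta^2-\theta/(1+\theta)$. Then $\mu=q_1$, $\theta_0=1$ and $q_*=\psi(1)>q_1$. Apply Theorem~\ref{thm:universal} with $y=\ell=0$ to $\epsilon\beta$, where $r<r_0$ is fixed and $\epsilon>0$ is small. Replace $X$ by $X/\epsilon$ and $g(x)$ by $g(\epsilon x)/\epsilon$. This change of monetary unit preserves \textbf{(A.1)}--\textbf{(A.3)} and regularity, and divides the barrier by $\epsilon$. Finally, translate by $y$.
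\end{proof}

\begin{remark}
Every closed subset of $Q$ is the zero set of a smooth nonnegative function. Under the hypotheses of Theorem~\ref{thm:universal}, the intensities in $Q$ that maximize the barrier can therefore form any nonempty closed set, for example a Cantor set. The barrier can also be constant on $Q$ while the liquidation band strictly expands.
\end{remark}

\section{A Perturbed Brownian Model with Affine Payoff}\label{sec:affine}

For a fixed process, the neighborhood \eqref{eq:ball} is small. The next example keeps the drift and volatility fixed, uses an affine payoff, and produces a fall of any prescribed size.

\begin{theorem}[An inverse-square law]\label{thm:affine}
Fix $c,\sigma>0$, $\epsilon\in(0,c)$ and $y$, and put $\mu:=c-\epsilon$. Let $X$ have drift $c$, volatility $\sigma$, and exponential claims of mean $L$ arriving at rate $\epsilon/L$. Take
\[
r=\frac{\mu+\epsilon/e}{L},\qquad g(x)=\frac{L+x-y}{1+L^{-2}}.
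\]
For each $a>0$, the pair $(a/\sqrt L,y)$ is regular for all large $L$, and
\[
\lim_{L\to\infty}b^*\bigl(a/\sqrt L,y\bigr)-y=\beta_a:=\frac{\epsilon c^2}{2(e\mu+2\epsilon)\,a^2}.
\]
\end{theorem}
\begin{proof}
Use Section~\ref{sec:verification} with $q=a/\sqrt L$, $f(x)=L+x$ and $x_0=s_1=1/k-L$. The equation $\psi(k)=r+q$ gives $k\sim a/(c\sqrt L)$. With $u:=1/(kL)$, formula \eqref{eq:A} evaluates to
\[
A(z)=\mu-r(L+z)+\epsilon e^{-1-z/L}\frac{e^u}{1+u}.
\]
Since $e^u/(1+u)=1+u^2/2+O(u^3)$, we obtain
\begin{equation}\label{eq:A-affine}
LA(z)\longrightarrow\bar r(\beta_a-z),\qquad\bar r:=\mu+2\epsilon/e,
\end{equation}
locally uniformly and with all derivatives.

By convergence of Laplace transforms, $W\to W_B$ locally uniformly, where $W_B(x):=(1-e^{-\rho x})/c$ and $\rho:=2c/\sigma^2$. We have $\Phi'(r)\le1/\mu$ and $\Phi(r)\le r/\mu$. By \eqref{eq:KLP}, the functions $W$ are therefore holomorphic and locally uniformly bounded in the right half-plane. Hence all their derivatives converge locally uniformly on $(0,\infty)$.

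Take $t=n/(qL^2)$ with $n>0$. In \eqref{eq:v-above}, $\chi/(qL)\to1$ on $[-t,0]$, and $K\to W_B(x)$ with all $x$-derivatives. Consequently $L(v'(x)-1)$ converges to
\[
G(x,n):=nW_B'(x)-\bar r\beta_aW_B(x)+\bar r\int_0^xW_B
=\frac{\bar r}{c}\Bigl(x-\beta_a-\frac1\rho\Bigr)+\frac1c\Bigl(n\rho+\bar r\beta_a+\frac{\bar r}\rho\Bigr)e^{-\rho x}.
\]
More precisely, $\bigl(L(v'-1),Lv''\bigr)\to(G,G_x)$ in $C^1$ on compact subsets of $(0,\infty)^2$. The system $G=G_x=0$ has the solution
\[
x=\beta_a,\qquad n=\frac{\bar r}{\rho^2}\bigl(e^{\rho\beta_a}-1-\rho\beta_a\bigr)>0.
\]
Its Jacobian there is $-G_nG_{xx}=-W_B'(\beta_a)\bar r\rho/c\ne0$. For large $L$, there is thus a pair $(b,n)$, converging to this solution, with $v'(b)=1+L^{-2}$ and $v''(b)=0$.

This is condition (a) of Proposition~\ref{prop:verify} with $p=1+L^{-2}$. Conditions (b) and (c) follow from \eqref{eq:A-affine}, $qL\to\infty$ and $W_B''<0$. Condition (d) holds because $\widehat f'\le1<p$. Since $g=f/p$, the proposition applies.
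\end{proof}

The expected claim cost per unit time is $\epsilon$, which may be arbitrarily small. As $L\to\infty$, the surplus converges in law to the Brownian benchmark, for which Theorem~\ref{thm:monotone}(i) gives the opposite monotonicity.

\section{Conclusion}\label{sec:conclusion}

The rise of the dividend barrier with the termination intensity, observed by \citet{XLXP}, holds for all regular parameter values in their two benchmark models. Under \textbf{(A.2)}--\textbf{(A.3)} it holds in this generality for no other process. Assumptions \textbf{(A.1)}--\textbf{(A.2)} and the optimality of a single-band policy exclude no positive $C^2$ buffer curve on a compact range of positive intensities. Voluntary liquidation is responsible, since monotonicity returns when that option is not used.

For a fixed process, our construction requires a small discount rate and, for light-tailed claims, $q\le\psi(\theta_0)$. We have not described all barrier curves attainable for a given process and a given discount rate.

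\appendix

\section{Scale functions and tail estimates}\label{app:scale}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Recall that $W^{(a)}=\sum_{n\ge0}a^nW_0^{*(n+1)}$. Letting $r\downarrow0$ in \eqref{eq:KLP} shows that $1/\mu-W_0$ is completely monotone. So $W_0$ extends holomorphically to $\operatorname{Re}u>0$ and continuously to the closure, with $|W_0|\le2/\mu$. Taking convolutions along segments, the series is jointly holomorphic in $(a,u)$, and
\[
|W^{(a)}(u)-W_0(u)|\le\frac2\mu\bigl(e^{2|a||u|/\mu}-1\bigr).
\]
Cauchy's estimates give (i) on $(0,\infty)$. Applied on discs of radius $u/2$ around $u$, they give (ii). If $\pi$ is hyperexponential, then $1/\psi$ is rational and $W_0$ extends to an entire function. The same argument then works on discs around the origin.

For (iii), note that $\psi'(k)/\psi(k)^2=\int_0^\infty xe^{-kx}W_0(x)\,\dif x$. Logarithmic differentiation shows that $\Theta(k)$ is the mean of the probability density proportional to $xe^{-kx}W_0(x)$. Since $W_0$ is strictly increasing, this exceeds the mean $2/k$ of the density proportional to $xe^{-kx}$. Since $W_0$ is strictly concave and nonnegative, $W_0(x)/x$ is strictly decreasing. Hence $\Theta(k)$ is less than the mean $3/k$ of the density proportional to $x^2e^{-kx}$.
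\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
The ratio is the integral of $(-\theta)^je^{-\theta u}$ against the probability measure $\Lambda_L(\dif\theta):=e^{-\theta L}\Lambda(\dif\theta)/\pi(L)$. For $\epsilon,C>0$ and $L>C+1$,
\[
\int_{\theta>\theta_0+2\epsilon}e^{C\theta}\Lambda_L(\dif\theta)
\le\frac{e^{-(\theta_0+2\epsilon)(L-C-1)}\pi(1)}{e^{-(\theta_0+\epsilon)L}\Lambda([\theta_0,\theta_0+\epsilon])}\longrightarrow0.
\]
This proves the convergence and the bound. Finally, $L\int_L^\infty\pi\le\int_L^\infty z\pi(z)\,\dif z$ and $L^2\pi(L)\le4\int_{L/2}^Lz\pi(z)\,\dif z$. Both tend to zero by \textbf{(A.2)}.
\end{proof}

\section{Verification of the single-band candidate}\label{app:verify}

\begin{proof}[Proof of Proposition~\ref{prop:verify}]
Let $\bar v$ equal $v$ on $(-\infty,b]$ and be affine with slope $p$ on $[b,\infty)$. We check Definition~\ref{def:regular} for $\bar v/p$ in four steps.

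\emph{Step 1: regularity and the generator below $b$.}
The function $\xi$ is locally bounded on $[-t,\infty)$ and continuous except at $0$. By \eqref{eq:volterra},
\[
v'(x)=1+\int_{[0,x+t]}\xi(x-u)\,W(\dif u),\qquad x>-t,\ x\ne0.
\]
If $\sigma>0$, then $W(0)=0$, $W'(0+)<\infty$, and $W''$ is locally integrable by convexity of $W'$. Together with the smooth fit at $s_1$, this gives property (i). Laplace transformation of \eqref{eq:volterra} gives $(\cL-r)(v-\widehat f)=\xi$. Hence $(\cL-\omega)v=0$ on $(-t,\infty)\setminus\{0\}$. The same equation holds below $s_1$, since $\psi(k)=r+q$.

On the band we use log-concavity, whose role in threshold stopping is familiar from \citet{HLY14}. The ratio $\widehat f'/\widehat f$ is non-increasing, with values in $(0,k]$. Fix $x\in(s_1,-t)$ at which $f$ is twice differentiable, and let $\theta:=\widehat f'(x)/\widehat f(x)$. Then $\widehat f(u)\le\widehat f(x)e^{\theta(u-x)}$ for all $u$, with equality at $u=x$. As $X$ has no upward jumps,
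\[
\cL v(x)=\cL\widehat f(x)\le\psi(\theta)\widehat f(x)\le(r+q)v(x).
\]

\emph{Step 2: the slope on $(-t,b)$.}
By (b), $\chi$ is positive and increasing on $[-1,0]$. By \eqref{eq:v-below}, $v'$ exceeds one and is non-decreasing on $(-t,0)$. So $\xi=\chi+q(v-f)$ is positive and increasing on $[-t,0)$. Write $\xi(z)=\varsigma([-t,z])$ there, with a nonnegative measure $\varsigma$. Differentiating \eqref{eq:volterra} twice and using Fubini's theorem, we find for $x>0$
\begin{equation}\label{eq:ratio}
\frac{v''(x)}{W'(x)}=\int_{[-t,0)}\Bigl(\frac{W'(x-z)}{W'(x)}-1\Bigr)\varsigma(\dif z)-A(0)+\frac{B(x)}{W'(x)},
\end{equation}
where $B(x):=-\int_{[0,x]}A'(x-u)\,W(\dif u)$.

The integral in \eqref{eq:ratio} is non-decreasing in $x$ by log-convexity. Since $W'$ is convex and $W''(b)\le0$, $W'$ is non-increasing on $(0,b]$. On that interval, (b) and (c) give $B>0$ and
\[
B'(x)\ge|A'(0)|W'(b)-W(b)\max_{[0,b]}|A''|>0.
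\]
Thus \eqref{eq:ratio} is strictly increasing on $(0,b]$, and it vanishes at $b$. It follows that $v''<0$ and $v'>p$ on $(0,b)$, and that $v'''(b)\ge0$. This proves (iv).

\emph{Step 3: the obstacle.}
Below $s_1$, the function $\widehat f$ lies strictly above its tangent at $s_1$, and hence above $f=pg$. On $[s_1,-t]$ we have $v=pg$. On $(-t,0]$, Step~2 and concavity of $g$ give $v>f\ge pg$. On $(0,\infty)$ we have $\bar v'\ge p\ge pg'$, so the strict inequality persists. This proves (ii) and identifies the contact set.

\emph{Step 4: the generator above $b$.}
Put $J:=(\cL-r)\bar v$ on $(b,\infty)$ and $w:=v'-p$ on $(-\infty,b)$. Since $v''(b)=0$, we have $J(b+)=0$. Also,
\[
J'(x)=-rp+I(x),\qquad I(x):=\int_{-\infty}^bw(u)\pi(x-u)\,\dif u.
\]
Differentiating $(\cL-r)v=0$ at $b$ gives $I(b)=rp-\sigma^2v'''(b)/2\le rp$.

Write $w=w_1+w_2$ with $w_1:=w^+\one_{(-\infty,x_0)}$, and split $I=I_1+I_2$ accordingly. As $\pi$ decreases, (d) gives $I_1(x)\le I_1(b)\le rp$. The function $w$ is non-decreasing on $[x_0,0)$ and positive on $(0,b)$. Hence there is $u_0\in[x_0,0]$ with $w_2\le0$ to its left and $w_2\ge0$ to its right.

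We finish with a single-crossing comparison, of the kind used by \citet{KLP12}. Since $\pi$ is log-convex, $\pi(x-u)/\pi(b-u)$ is non-increasing in $u$. Let $\vartheta\in(0,1]$ be its value at $u_0$. Then
\[
I_2(x)\le\vartheta I_2(b)\le\vartheta\bigl(rp-I_1(b)\bigr)\le rp-I_1(b).
\]
Therefore $I(x)\le rp$. So $J'\le0$ and $J\le0$ on $(b,\infty)$, which completes (iii).
\end{proof}

\section{The small-discount limit}\label{app:limit}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Let $\mathbb B:=C^8([-1,\ell+1])$. We divide the argument into three steps.

\emph{Step 1: a pointwise expansion.}
Regard $x\in[\ell/2,\ell+1]$, $q\in Q$, $M\in\R$, $\zeta>0$ and $T\in\mathbb B$ as independent variables. They range over a bounded set on which $\zeta$ is bounded away from zero. Substitute $A=A_*-\pi(L)T$ and \eqref{eq:t} in \eqref{eq:v-above}, and write the result as
\begin{equation}\label{eq:expansion}
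P(x)+\sqrt{2\zeta L\pi(L)}\,W(x)+\pi(L)\Psi_r(x,q,M,\zeta,T),
\end{equation}
where $P(x):=L+x-\int_0^xW(x-z)A_*(z)\,\dif z$. The function $\Psi_r$ is affine in $T$. We claim that it converges uniformly, with all derivatives of order at most six, to
\begin{equation}\label{eq:Psi0}
\Psi_0:=\int_0^xW_0(x-z)T(z)\,\dif z+\bigl(M+\zeta W_0(0)\bigr)W_0(x)+\frac\zeta qW_0'(x).
\end{equation}
In the rest of this step, $O(\cdot)$ and $o(\cdot)$ include these derivatives.

The term $W*T$ converges by Lemma~\ref{lem:scale}(i) and repeated use of $(W*T)'=T(0)W+W*T'$. To treat the last integral in \eqref{eq:v-above}, put $\varepsilon:=\sqrt{\pi(L)/L}$. Then
\[
\frac t\varepsilon=\frac{\sqrt{2\zeta}+\varepsilon M}{q-A_*(0)/L}=\frac{\sqrt{2\zeta}}q+o(1).
\]
In particular, the derivatives of $\log t$ of positive order are bounded. Differentiation through $t$ therefore produces only powers of $t\partial_t$ with bounded coefficients. Next,
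\[
K(x,q,u)=W(x)+u\bigl[W'(x)+qW(0)W(x)+R(x,q,u)\bigr],
\]
where
\[
R:=\int_0^1\Bigl\{W'(x+ua)-W'(x)+q\bigl[W(x+u-ua)W^{(r+q)}(ua)-W(x)W(0)\bigr]\Bigr\}\dif a.
\]
Recall that $W(0)=W_0(0)$. By Lemma~\ref{lem:scale}(i)--(ii), every derivative $\partial_x^i\partial_q^j(u\partial_u)^nR$ tends to zero as $u\downarrow0$, uniformly in $x$, $q$ and small $r$. Consequently,
\begin{equation}\label{eq:K-integral}
\int_0^tK(x,q,u)\,\dif u=tW(x)+\frac{t^2}2\bigl[W'(x)+qW(0)W(x)+o(1)\bigr].
\end{equation}
Now decompose
\[
\chi(-u)=[qL-A_*(0)]+[A_*(0)-A_*(-u)-qu]+\pi(L)T(-u).
\]
Substitute $u=ta$ and use \eqref{eq:A-estimates}. The second and third terms contribute $O(\varepsilon^2)$ and $O(\varepsilon\pi(L))$ to $\int_0^tK\chi(-u)\,\dif u$, and both are $o(\pi(L))$. For the first term, combine \eqref{eq:K-integral} with
\[
[qL-A_*(0)]\,t=\sqrt{2\zeta L\pi(L)}+\pi(L)M,\qquad[qL-A_*(0)]\,\frac{t^2}2=\pi(L)\Bigl(\frac\zeta q+o(1)\Bigr).
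\]
This proves the claim.

\emph{Step 2: the dependence on $\phi$.}
By \eqref{eq:T}, $\partial_qT_q/\pi(L)=k'(q)H(q)\Pi_r(q,s(q))$, where
\[
\Pi_r(q,s)(z):=\int_0^\infty ue^{-k(q)u}\,\frac{\pi(L+z-s+u)}{\pi(L)}\,\dif u\longrightarrow\frac{e^{\theta_0(s-z)}}{(\Phi(q)+\theta_0)^2}.
\]
By Lemma~\ref{lem:tail} and dominated convergence, the limit is locally uniform, with all derivatives in $(q,s,z)$. The maps $\phi\mapsto s$ and $\phi\mapsto\log H$ are affine from $C(Q)$ to $C^1(Q)$, and they converge in norm as $r\downarrow0$. Hence $\phi\mapsto T_\cdot/\pi(L)$, as a map into $C^2(Q;\mathbb B)$, converges with its Fr\'echet derivative, uniformly on bounded sets. Its limit is
\begin{equation}\label{eq:T-limit}
(q,z)\longmapsto e^{-\theta_0z}\int_{q_0}^q\gamma_\phi(a)\,\dif a.
\end{equation}

\emph{Step 3: composition.}
By \eqref{eq:expansion},
\begin{align*}
F_{r,j}(Z)(q)={}&\frac{\beta'(q)}{\pi(L)}\Bigl[P^{(j+1)}+\sqrt{2\zeta L\pi(L)}\,W^{(j+1)}\Bigr](\beta(q))\\
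&+\frac{\dif}{\dif q}\Bigl[\partial_x^j\Psi_r\bigl(\beta(q),q,M(q),\zeta,T_q/\pi(L)\bigr)\Bigr].
\end{align*}
Since $L\le2\mu/r$, condition \eqref{eq:ball} gives $\|\beta'\|_{C^1}\le r\pi(L)$. The derivatives of $P$ of positive order are bounded, by \eqref{eq:A-estimates} and Lemma~\ref{lem:scale}(i). So the first line and its $\zeta$-derivative are $O(r)$ in $C^1(Q)$.

The second line and its Fr\'echet derivative, measured in $C^1(Q)$, involve only derivatives of $\Psi_r$ of order at most five. The bound on the sixth derivatives makes these uniformly continuous, so $F_r$ is $C^1$. Steps~1 and~2, the chain rule and $\beta\to\ell$ in $C^2(Q)$ give the asserted convergence. Inserting \eqref{eq:T-limit} in \eqref{eq:Psi0} identifies the limit as \eqref{eq:F0}. For fixed $r$, all the expressions above depend smoothly on $L$.

Finally, \eqref{eq:A-estimates} gives $P'=1-(\mu-rL)W+o(1)$ and $P''=-(\mu-rL)W'+o(1)$. Since $L\pi(L)\to0$, \eqref{eq:expansion} yields \eqref{eq:leading}.
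\end{proof}

\end{document}
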